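# Sharp Recovery Thresholds for the Convex Exemplar-Based HDP Program in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The exemplar-based objectives for Dirichlet Process (DP) and Hierarchical Dirichlet Process (HDP) mixtures have a convex relaxation that is exact under separation conditions. We determine how far these conditions can be weakened on random high-dimensional data. We assume squared Euclidean dissimilarities, a fixed number of clusters, many datasets of bounded size, and $N$ points in dimension $\log^2N\le p\le N$. The critical squared separation has order $L=2\sqrt{\log N/p}$ for noise uniform on the unit sphere, and order $L=2\sqrt{\log\log N/p}$ for Gaussian noise of covariance $I/p$.

An explicit linear system describes, up to its boundary, all penalties and all separations of this order at which the relaxation recovers the clusters. Recovery is exact on the sphere and has at most $N/\sqrt{\log N}$ errors for Gaussian noise. In a balanced design whose nonempty cluster–dataset intersections have a large constant size $s$, clusters sharing a dataset need about $2L$, while other pairs need only $2L/\sqrt s$. Neither constant can be lowered. For Gaussian noise, at least three clusters, and mixed datasets of at least three points, the dataset penalty can lower the threshold for recovery but not the threshold for recovery by an integral solution.

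## 1 Introduction

Small-variance asymptotics turn DP and HDP mixtures into penalized clustering problems [3, 4]. The manuscript [1] (see also [2]) relaxes their exemplar-based versions to a linear program and gives four sufficient conditions for the HDP relaxation to be exact. These conditions ask less of two clusters that never occur in the same dataset. This raises two questions: how much does the dataset structure really help, and which conditions are necessary?

We answer both in the model of Section 2. There, the conditions of [1] require squared distance at least $2-o(1)$ between the centers of clusters that share a dataset. We show that the true threshold tends to zero, and we replace the four conditions by four that are necessary and sufficient up to their boundary. The lower bound holds for all penalties simultaneously.

The obstruction comes from near-ties. Many points are almost as good as the medoid of their cluster, and their distances to the other points fluctuate almost independently. A fractional solution can open many of them and let each dataset avoid those that suit it worst.

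The closest earlier work concerns a single dataset. Nellore and Ward [5] prove recovery by the $k$-medoids relaxation for unit balls at center distance $3.75$, under a radial assumption. For unsquared distances, Del Pia and Ma [7] correct a claim of Awasthi et al. [6] and show that center distance greater than $\min\{3.29,\,2+O(\sqrt{K\log p/p})\}$ suffices for large samples. They ask what happens when clusters overlap, and Theorem 1 gives an answer for squared distances in our model. Ahn et al. [8] study the value of the relaxation on random instances without planted clusters.

Our dual formulation follows [1, 5, 7], and our certificate starts from multipliers that are constant on groups of points, as in [6, 7]. Weaker separation for clusters that share no dataset also appears in [9], as a sufficient condition for a different algorithm. Our lower bounds concern this particular relaxation: for balanced Gaussian clusters, a semidefinite program succeeds at squared separation of order $\log N/p$ [10].

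## 2 Formulation

The points $x_1,\dots,x_N\in\mathbb R^p$ are divided into datasets $\mathcal N_1,\dots,\mathcal N_D$. Put $d_{ij}=\|x_i-x_j\|^2$. For $\lambda,\theta\ge0$, the relaxation is

$$\min_w\ \sum_{i,j}d_{ij}w_{ij}+\theta\sum_{d,j}\max_{i\in\mathcal N_d}w_{ij}+\lambda\sum_j\max_iw_{ij}\quad\text{s.t. } w\ge0,\ \sum_jw_{ij}=1\ \ \forall i.\tag{1}$$

The integer program also requires $w_{ij}\in\{0,1\}$. DP is the case $\theta=0$.

Fix $K\ge2$ and a finite set of dataset *types*. A dataset of type $\tau$ has $s_{\tau k}$ points from Cluster $k$. Every type is nonempty and every cluster occurs in some type. As $D\to\infty$, the fraction of datasets of type $\tau$ tends to $\pi_\tau>0$. We assume $\log^2N\le p\le N$.

Point $i$ has label $k(i)$ and equals $x_i=\mu_{k(i)}+z_i$. The $z_i$ are independent and all follow one of two laws:

- **Sphere:** $z_i$ is uniform on the unit sphere. Put $Q=N$.
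- **Gaussian:** $z_i$ is centered normal with covariance $I/p$. Put $Q=\log N$.

Separation is measured on the scale

$$L=2\sqrt{\frac{\log Q}{p}},\qquad \frac{\|\mu_k-\mu_l\|^2}{L}\to\Delta_{kl}\in(0,\infty)\quad(k\ne l).\tag{2}$$

A feasible $w$ *selects* $e_1,\dots,e_K$ if these are exactly its nonzero columns and $e_k$ has label $k$. Point $i$ is then an *error* if $w_{i,e_{k(i)}}\ne1$. We say that $w$ *recovers* the clusters if it selects such exemplars and has at most $N/\sqrt Q$ errors.

## 3 Recovery Thresholds

### 3.1 Notation

$\mathcal S_k$ is the set of points with label $k$, $N_k=|\mathcal S_k|$ and $\alpha_k=\lim N_k/N$. The imbalance is $\rho=\max_k\alpha_k/\min_k\alpha_k$. The sets $\mathcal S_{k,d}=\mathcal S_k\cap\mathcal N_d$ are called *cells*, and $\mathcal D_k$ is the set of datasets meeting $\mathcal S_k$. The medoid $m_k$ minimizes $\sum_{i\in\mathcal S_k}d_{ij}$ over $j\in\mathcal S_k$.

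We write $k\in\tau$ if $s_{\tau k}>0$. Put $\Delta_{kk}=0$ and $\Delta_{\min}=\min_{k\ne l}\Delta_{kl}$. The normalized penalties are $\bar\lambda=\lambda/(DL)$ and $\bar\theta=\theta/L$. "W.h.p." means with probability tending to one. Asymptotic estimates are uniform over points and datasets.

### 3.2 Main Theorems

**Theorem 1** *For DP, let*

$$\mathcal I=\Big[\max_k\alpha_k,\ \min_{k\ne l}\alpha_k(\Delta_{kl}-1)\Big].\tag{3}$$

*(a) If $\lambda/(NL)$ tends to an interior point of $\mathcal I$, then w.h.p. Eq. (1) has a unique optimum, which is integral and recovers the clusters.*

*(b) If $\mathcal I$ is empty, then w.h.p. there is no $\lambda$ for which Eq. (1) has an integral optimum selecting one exemplar per cluster.*

*(c) If $\lambda/(NL)$ tends to a point of $(0,\min_{k\ne l}\alpha_k\Delta_{kl})$, then w.h.p. every optimum of the integer program selects one exemplar per cluster and has $o(N)$ errors. It recovers the clusters if $\Delta_{\min}>\sqrt2$.*

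**Example of DP**

If $\Delta_{kl}=\Delta$ for all $k\ne l$, the threshold of the relaxation is $\Delta=1+\rho$. The integer program recovers at every $\Delta>\sqrt2$, so the loss caused by relaxing is unbounded in $\rho$. After rescaling to covariance $\sigma^2I$, the threshold for balanced Gaussian clusters is $\|\mu_k-\mu_l\|^2=4\sigma^2\sqrt{p\log\log N}$.

For HDP, consider the following system in $\bar\lambda,\bar\theta\ge0$ and real numbers $b_{\tau k}$, $k\in\tau$. We call $t>0$ its *margin*.

$$\sum_{\tau\ni k}\pi_\tau(s_{\tau k}b_{\tau k}-\bar\theta)=\bar\lambda,\quad\forall k\tag{4}$$

$$b_{\tau k}\ge t,\quad\forall k\in\tau\tag{5}$$

$$s_{\tau k}b_{\tau k}-\bar\theta\ge t\sqrt{s_{\tau k}},\quad\forall k\in\tau\tag{6}$$

$$\Delta_{kl}-b_{\tau k}\ge t,\quad\forall k,l\in\tau,\ k\ne l\tag{7}$$

$$\bar\theta+\sum_{k\in\tau}n_k(\Delta_{kl}-b_{\tau k})\ge t\Big(\sum_{k\in\tau}n_k\Big)^{1/2},\quad\forall l\notin\tau,\ \forall n_k\in\{0,\dots,s_{\tau k}\}\tag{8}$$

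Let $\mathcal P_t$ be the set of pairs $(\bar\lambda,\bar\theta)$ for which such $b$ exists. Put $\mathcal P=\mathcal P_1$ and $\mathcal P^+=\bigcup_{t>1}\mathcal P_t$.

**Theorem 2** *For HDP, the following hold.*

*(a) If $(\bar\lambda,\bar\theta)$ tends to a point of $\mathcal P^+$, then w.h.p. every optimum of Eq. (1) selects $m_1,\dots,m_K$ and recovers the clusters. On the sphere, the optimum is unique and has no errors.*

*(b) Fix $\epsilon>0$. W.h.p., every pair $\lambda,\theta\ge0$ for which some optimum of Eq. (1) recovers the clusters has $(\bar\lambda,\bar\theta)$ within distance $\epsilon$ of $\mathcal P$. In particular, there is no such pair if $\mathcal P$ is empty.*

**Remark.** The two parts match. A nonempty $\mathcal P^+$ has closure $\mathcal P$, and multiplying a solution and all the $\Delta_{kl}$ by $t$ multiplies the margin by $t$. Eqs. (5)–(8) replace Conditions (3)–(6) of [1], in that order. We make no claim on the boundary or for datasets of growing size.

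**Corollary 1** *Suppose all nonempty cells have size $s$.*

*(a) $\mathcal P$ is empty if two clusters that share a dataset have $\Delta_{kl}<2$, or if two that share none have $\Delta_{kl}<2/\sqrt s$.*

*(b) Let $\rho=1$, $\epsilon>0$ and $s\ge s_0(\epsilon,K)$. If $\Delta_{kl}>2+\epsilon$ for pairs that share a dataset and $\Delta_{kl}>2/\sqrt s$ for all other pairs, then $\mathcal P^+$ is nonempty.*

*(c) Let $\Delta_{kl}=\Delta$ for all $k\ne l$, and let every dataset meet at least two clusters. Put $\Delta^*=2+(\rho-1)/\sqrt s$. Then $\mathcal P^+$ is nonempty if $\Delta>\Delta^*$, and $\mathcal P$ is empty if $\Delta<\Delta^*$.*

*Proof.* (a) Add Eqs. (5) and (7). For the second claim, add Eq. (6) to Eq. (8) with $n_k=s$ and all other entries zero.

(b) By scaling, it suffices to reach margin $1$ under the non-strict hypotheses. Assume $\epsilon\le1$ and $s\ge3$. Take $b=1$ and $\bar\theta=s-\sqrt s$, and define $\bar\lambda$ by Eq. (4). Only Eq. (8) needs checking. Fix $\tau$ and $l\notin\tau$, and put $c=(\sqrt{2+\epsilon}-\sqrt2)^2$.

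Suppose $\Delta_{kl}\le c$ for some $k\in\tau$. By the triangle inequality, every other $k'\in\tau$ has $\Delta_{k'l}\ge2$ and contributes at least $n_{k'}\ge\sqrt{n_{k'}}$. Since the square root is subadditive, it remains to note that for $0\le n\le s$,

$$s-\sqrt s+n\Big(\frac2{\sqrt s}-1\Big)-\sqrt n=(\sqrt s-\sqrt n)\Big(\sqrt s+\sqrt n-1-2\sqrt{n/s}\Big)\ge0.$$

The last factor is affine in $\sqrt n$ and is positive at both endpoints.

Otherwise, put $n=\sum_kn_k\ge1$ and $W=\sum_kn_k\Delta_{kl}\ge cn$. The variance identity gives

$$W\ge\frac1{2n}\sum_{k,k'}n_kn_{k'}\Delta_{kk'}\ge(1+\epsilon/2)(n-s).$$

Use the first bound on $W$ if $n\le(1+c/2)s$, and the second otherwise. In both cases $W+s-n\ge\epsilon cs/4$. For large $s$ this exceeds $\sqrt s+\sqrt{Ks}$, which proves Eq. (8).

(c) Put $\nu_k=\sum_{\tau\ni k}\pi_\tau$, so that $\nu_{\max}/\nu_{\min}=\rho$. By Eq. (4), the $\pi$-weighted average of $b_{\tau k}$ is $b_k=(\bar\theta+\bar\lambda/\nu_k)/s$. These averages inherit Eqs. (5)–(7). At margin $1$, the largest cluster has $b_k\ge1$ and $\bar\lambda/\nu_{\max}\ge\sqrt s$. The smallest therefore has $b_k\ge1+(\rho-1)/\sqrt s$, and Eq. (7) gives $\Delta\ge\Delta^*$.

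Conversely, the choice $\bar\lambda=\nu_{\max}\sqrt s$, $\bar\theta=s-\sqrt s$, $b_{\tau k}=b_k$ has margin $1$ whenever $\Delta\ge\Delta^*$. Scaling finishes the proof. □

**Example of HDP**

Take equidistant centers, $\rho=11$ and $s=100$, with at least two clusters in each dataset. The DP threshold is $12$ and the HDP threshold is $3$. On the sphere, this improvement comes with an integral optimum. The next theorem shows that for Gaussian noise and $K\ge3$ it cannot.

**Theorem 3** *Let the noise be Gaussian and $K\ge3$. Suppose some type has at least three points and meets at least two clusters. If $\mathcal I$ is empty, then w.h.p. there are no $\lambda,\theta\ge0$ for which Eq. (1) has an integral optimum that recovers the clusters.*

### 3.3 Proof of Theorem 2

Write $z_i=r_iu_i$ with $\|u_i\|=1$. Radii and directions are independent. Let $r_*=\min_ir_i$ and define

$$c_{ij}=\frac{d_{ij}-r_i^2-r_*^2}{L},\qquad\kappa_j=\frac{r_j^2-r_*^2}{L}\ge0,\qquad g_{ij}=\frac{2\langle z_i,z_j\rangle}{L}.$$

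Replacing $d_{ij},\theta,\lambda$ by $c_{ij},\bar\theta,D\bar\lambda$ in Eq. (1) preserves the optima. Call the resulting objective $f$.

For $\beta\in\mathbb R^N$ and $T\subseteq\mathcal N_d$, put

$$v_{dj}(T)=\sum_{i\in T}(\beta_i-c_{ij})-\bar\theta\,\mathbf 1[T\ne\emptyset],\qquad\phi_{dj}=\max_Tv_{dj}(T),\qquad\Phi_j=\sum_d\phi_{dj}.$$

Eliminating the multipliers of the two penalties gives the dual program: maximize $\sum_i\beta_i$ subject to $\Phi_j\le D\bar\lambda$ for all $j$. With $y_j=\max_iw_{ij}$ and $T_{dj}(u)=\{i\in\mathcal N_d:w_{ij}>u\}$, every feasible $w$ satisfies

$$f(w)=\sum_i\beta_i+\sum_jy_j(D\bar\lambda-\Phi_j)+\sum_{d,j}\int_0^{y_j}\big(\phi_{dj}-v_{dj}(T_{dj}(u))\big)\,du.\tag{9}$$

The KKT conditions say that $\beta$ is dual feasible and that the last two sums vanish.

The noiseless counterpart of $v_{dj}$, for $j\in\mathcal S_l$, is

$$V^\beta_{dl}(T)=\sum_{i\in T}(\beta_i-\Delta_{k(i)l})-\bar\theta\,\mathbf 1[T\ne\emptyset].$$

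Write $b_i=b_{\tau k(i)}$ when $i$ lies in a dataset of type $\tau$. Then Eqs. (5)–(8) are equivalent to the case $\beta=b$ of

$$V^\beta_{dl}(\mathcal S_{l,d})-V^\beta_{dl}(T)\ge t\,\|\mathbf 1_T-\mathbf 1_{\mathcal S_{l,d}}\|,\quad\forall d,\ \forall l,\ \forall T\subseteq\mathcal N_d.\tag{10}$$

Indeed, for $l\notin\tau$ this is Eq. (8). For $l\in\tau$, the choice $T=\emptyset$ gives Eq. (6), adding one point gives Eq. (7), and removing one point gives Eq. (5). If the cell is a singleton, Eq. (5) follows from Eq. (6). Conversely, Eqs. (5) and (7) imply Eq. (10) for every nonempty $T$.

Given exemplars $e_1,\dots,e_K$, the *local problem* of Dataset $d$ minimizes

$$f_d(w)=\sum_l\Big(\sum_{i\in\mathcal N_d}c_{ie_l}w_{ie_l}+\bar\theta\max_{i\in\mathcal N_d}w_{ie_l}\Big)$$

over fractional assignments to these exemplars. By linear programming duality, its value is the maximum of $\psi_d(\beta)=\sum_{i\in\mathcal N_d}\beta_i-\sum_l\phi_{de_l}$.

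**Lemma 1** *(a) Let $c_i^{(2)}$ be the second smallest of $c_{ie_1},\dots,c_{ie_K}$. Some maximizer of $\psi_d$ has $c_i^{(2)}\le\beta_i\le c_i^{(2)}+\bar\theta$ for all $i\in\mathcal N_d$.*

*(b) If $f_d(w)=\psi_d(\beta)$, then $\phi_{de_l}\le\sum_{i\in\mathcal N_d}|c_{ie_l}-c_{ie_k}|$ for all $k\ne l$.*

*Proof.* (a) Raising $\beta_i$ up to $c_i^{(2)}$ raises at most one $\phi_{de_l}$, at rate at most one. Above $c_i^{(2)}+\bar\theta$, Point $i$ belongs to every maximizing set of its cheapest column. Lowering $\beta_i$ then lowers that $\phi_{de_l}$ at rate one. Neither move decreases $\psi_d$.

(b) Merging column $e_l$ into column $e_k$ increases $f_d$ by at most the stated sum. By weak duality for the remaining columns, the new cost is at least $\psi_d(\beta)+\phi_{de_l}$. □

#### 3.3.1 Noise and near-ties

We use three standard facts.

- For $u$ uniform on the sphere, a coordinate of $\sqrt p\,u$ has density proportional to $(1-y^2/p)^{(p-3)/2}$.
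- For an orthogonal projection $\Pi$, the moments of $p\|\Pi u\|^2$ are at most those of $\chi^2_{\operatorname{rank}\Pi}$.
- (Chernoff) A sum of independent variables in $[0,B]$ exceeds $x$ with probability at most $2^{-x/B}$, if $x$ is at least six times its mean.

By concentration, the following event $\mathcal E$ has probability at least $1-N^{-2}$. The quantities $|r_i-1|$, $|\langle u_i,u_j\rangle|$ for $i\ne j$, and $|\langle z_i,\mu_k-\mu_l\rangle|/\sqrt L$ are all $O(\sqrt{\log N/p})$. Since $\log N/p=o(L)$, on $\mathcal E$ we have

$$c_{ij}=\Delta_{k(i)k(j)}+\kappa_j-g_{ij}+o(1).\tag{11}$$

Also, $|g_{ij}|=O(\sqrt{\log N/\log Q})$ for $i\ne j$, and $0\le g_{jj}\le\sqrt N$. Let $G_{dj}$ be the vector $(g_{ij})_{i\in\mathcal N_d}$, with the entry $g_{jj}$ replaced by zero if it occurs.

**Lemma 2** *Fix $0<\eta\le1$. W.h.p., for every $j$,*

$$\sum_i|g_{ij}|=o(N),\qquad\sum_d\|G_{dj}\|\,\mathbf 1\big[\|G_{dj}\|>1+\eta\big]\le NQ^{-1/2-\eta/4}.$$

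*Consequently, $\sum_{i\in A}|g_{ij}|=O(|A|+N/\sqrt Q)$ for every set $A$.*

*Proof.* Condition on $u_j$ and on radii satisfying the bounds in $\mathcal E$. The $g_{ij}$, $i\ne j$, are then independent and subgaussian with variance proxy $(1+o(1))/\log Q$. Put $\gamma=(1+\eta/2)/(1+\eta)$. Since datasets have bounded size, a finite net of directions gives

$$\Pr(\|G_{dj}\|\ge x)\le C\,Q^{-(1-o(1))\gamma^2x^2/2}.$$

So the second sum has mean $O(NQ^{-1/2-\eta/2})$. The first, without $g_{jj}$, has mean $O(N/\sqrt{\log Q})$. Truncate the summands at $O(\sqrt{\log N})$, which changes nothing on $\mathcal E$. Both target bounds are at least $N^{1/4}$, so Chernoff's inequality permits a union bound over $j$. □

Define the score $h_j=\sum_{i\in\mathcal S_{k(j)}}c_{ij}$. Let $J_k$ consist of the $q=\lceil\sqrt Q\rceil$ points of $\mathcal S_k$ with the smallest radii, with ties broken by index.

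**Lemma 3** *Fix $0<\delta<1/4$. W.h.p., for every $k$:*

*(a) every $j\in J_k\cup\{m_k\}$ has $\kappa_j=o(1)$ and $h_j-h_{m_k}\le NQ^{-1/2+\delta}$;*

*(b) every $j\in\mathcal S_k\setminus\{m_k\}$ has $h_j-h_{m_k}\ge NQ^{-1/2-\delta}$.*

*Proof.* For $j\in\mathcal S_k$, let $Z_j=\sum_{i\in\mathcal S_k\setminus\{j\}}z_i$. Up to an additive term common to the whole cluster, $Lh_j$ equals

$$X_j=(N_k-2)r_j^2-2\langle z_j,Z_j\rangle.$$

The cross terms of $\|\sum_{i\in\mathcal S_k}z_i\|^2$ have mean zero and total variance $O(N^2/p)$. Hence w.h.p. $\|Z_j\|\asymp\sqrt N$ for all $j$. Since $u_j$ is independent of $Z_j$, w.h.p. also $|\langle z_j,Z_j\rangle|=O(\sqrt{N\log N/p})$ for all $j$. Thus, under either law,

$$h_j=\text{const}+(N_k-2)\kappa_j+O(N/\sqrt Q).\tag{12}$$

(a) By Eq. (12), it suffices to prove $\kappa_j=O(\sqrt{\log Q/Q})$ on $J_k$. On the sphere, $\kappa_j=0$.

For Gaussian noise, the radius has the log-concave density proportional to $r^{p-1}e^{-pr^2/2}$. Its distribution function $F$ is therefore log-concave, and $F(1)\to1/2$. Let $r'$ be the largest radius in $J_k$. A union bound and Markov's inequality give $F(r_*)\ge1/(qN)$ and $F(r')\le q^2/N$ w.h.p. By concavity,

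$$r'-r_*\le(1-r')\,\frac{\log F(r')-\log F(r_*)}{\log F(1)-\log F(r')}=O\Big(\frac{\log q}{\sqrt{p\log N}}\Big).$$

Dividing by $L$ gives the claim.

(b) Put $a=LNQ^{-1/2-\delta}$. Fix $j$ and condition on all other points, with $\|Z_j\|\asymp\sqrt N$. We first show that, uniformly in $x$,

$$\Pr(X_j\le x+3a)\le(1+o(1))\Pr(X_j\le x)+N^{-2}.\tag{13}$$

On the sphere, let $Y=-\sqrt p\,\langle u_j,Z_j\rangle/\|Z_j\|$. For Gaussian noise, condition also on $u_j$ and let $Y=\sqrt p\,(r_j-1)$. In both cases $|Y|\le C\sqrt{\log N}$ except with probability $N^{-2}$. On twice this range, the log-density of $Y$ has derivative $O(\sqrt{\log N})$.

On the same range, $X_j$ increases with $Y$. Its slope is $\Omega(\sqrt{N/p})$ on the sphere and $\Omega(N/\sqrt p)$ for Gaussian noise. A shift of $Y$ by $o(1/\sqrt{\log N})$ therefore lowers $X_j$ by at least $3a$, and it changes the density by a factor $1+o(1)$. This proves Eq. (13).

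Let $x_0=\min_{i\in\mathcal S_k\setminus\{j\}}(X_i+2\langle z_i,z_j\rangle)$. This number does not depend on $z_j$, and on $\mathcal E$ it is within $a$ of $\min_{i\ne j}X_i$. So on $\mathcal E$, if $j$ is the medoid and wins by less than $a$, then $x_0-2a<X_j\le x_0+a$. If instead $X_j\le x_0-2a$, then $j$ is the unique medoid.

By Eq. (13) at $x=x_0-2a$, the first event has probability at most

$$o(1)\Pr(j\text{ is the unique medoid})+O(N^{-2}).$$

Summing over $j$ gives $o(1)$. □

**Lemma 4** *Fix $0<t'<t''<1$. Call Dataset $d$ rich if, for every $l$ and every nonzero $a\in\{-1,0,1\}^{\mathcal N_d}$, at least $qQ^{-t''^2/2}$ points $j\in J_l\setminus\mathcal N_d$ satisfy $\langle a,G_{dj}\rangle\ge t'\|a\|$. W.h.p. all but $o(N)$ datasets are rich.*

*Proof.* Condition on the radii, which determine $J_l$, and on the directions in $\mathcal N_d$. Assume they satisfy the bounds in $\mathcal E$. Then $\|\sum_ia_iz_i\|=(1+o(1))\|a\|$. The events for different $j$ are independent, and the spherical density gives each of them probability $Q^{-t'^2/2-o(1)}$.

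Their expected number tends to infinity and is much larger than $qQ^{-t''^2/2}$. By Chebyshev's inequality, $d$ is rich with probability $1-o(1)$. Markov's inequality finishes the proof. □

From now on we work on $\mathcal E$ and on the events of these lemmas. None of them depends on $\lambda$ or $\theta$.

#### 3.3.2 Sufficiency: medoid columns

Choose $b$ and $0<\eta\le1$ so that, for large $N$, Eq. (10) holds with margin $1+2\eta$ and Eq. (4) holds up to $o(1)$. By Eq. (11), there is a small constant $\epsilon>0$ with the following property. If $j\in\mathcal S_l$, $\kappa_j\le\epsilon$, and $|\beta_i-b_i|\le\epsilon$ on $\mathcal N_d$, then

$$v_{dj}(\mathcal S_{l,d})-v_{dj}(T)\ge\big(1+\tfrac32\eta-\|G_{dj}\|\big)\,\|\mathbf 1_T-\mathbf 1_{\mathcal S_{l,d}}\|,\quad\forall T.\tag{14}$$

The omitted entry $g_{jj}\ge0$ only helps, because $j\in\mathcal N_d$ implies $j\in\mathcal S_{l,d}$.

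Call $d$ *good* if $\|G_{dm_l}\|\le1+\eta$ for all $l$, and *bad* otherwise. Put $E=NQ^{-1/2-\eta/4}$. By Lemma 2, there are at most $KE$ bad datasets.

On good datasets, set $\beta_i=b_i+\zeta_{k(i)}$, where the shifts $|\zeta_k|\le\epsilon$ are chosen below. On bad datasets, use Lemma 1(a) with the medoids as exemplars. A diagonal entry is the smallest in its row, so $c_i^{(2)}$ is an off-diagonal entry. Eq. (11) and Lemma 2 therefore give

$$\sum_{d\text{ bad}}\ \sum_{i\in\mathcal N_d}|\beta_i-b_i-\zeta_{k(i)}|=O(E).$$

At the vector $(b_i+\zeta_{k(i)})_i$, Eq. (14) shows that $\phi_{dj}-v_{dj}(\mathcal S_{l,d})$ is zero when $\|G_{dj}\|\le1+\eta$, and is $O(\|G_{dj}\|)$ otherwise. Moreover, $\Phi_j$ is $1$-Lipschitz in $\beta$ for the $\ell_1$ norm. Hence

$$\Phi_j=\sum_{i\in\mathcal S_l}(b_i+\zeta_l)-\bar\theta|\mathcal D_l|-h_j+O(E),\quad\forall j\in\mathcal S_l\text{ with }\kappa_j\le\epsilon.\tag{15}$$

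By Lemmas 2 and 3(a), $h_{m_l}=o(N)$. So at $\zeta=0$, Eq. (4) gives $\Phi_{m_l}=D\bar\lambda+o(N)$.

On a good dataset, the unique maximizer of $v_{dm_l}$ is $\mathcal S_{l,d}$. Thus $\Phi_{m_l}$ depends on the shifts only through $\zeta_l$, and it is affine with slope $N_l-O(E)$. We can therefore choose $\zeta_l=o(1)$ so that

$$\Phi_{m_l}=D\bar\lambda,\quad\forall l.\tag{16}$$

#### 3.3.3 Sufficiency: other columns

Let $j\in\mathcal S_l\setminus\{m_l\}$.

**First case $\kappa_j\le\epsilon$.** Eqs. (15) and (16), together with Lemma 3(b) for $\delta=\eta/8$, give

$$\Phi_j-D\bar\lambda\le-NQ^{-1/2-\eta/8}+O(E)<0.$$

**Second case $\kappa_j>\epsilon$.** By Eq. (11),

$$v_{dj}(T)\le V^b_{dl}(T)-\epsilon|T|+\sum_{i\in\mathcal N_d}\big(|g_{ij}|+|\beta_i-b_i|\big)+o(1).$$

Since $\epsilon$ is small, Eq. (10) shows that $\mathcal S_{l,d}$ maximizes $V^b_{dl}(T)-\epsilon|T|$. Summing over $d$ gives $\Phi_j\le D\bar\lambda-\epsilon N_l+o(N)<D\bar\lambda$.

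**Summary of Sections 3.3.2 and 3.3.3**

The vector $\beta$ is dual feasible. It also maximizes every $\psi_d$. This holds by construction on bad datasets, and on good ones $\psi_d(\beta)$ equals the cost of the planted assignment. Solving all local problems thus gives a feasible solution of cost at most

$$KD\bar\lambda+\sum_d\psi_d(\beta)=\sum_i\beta_i,$$

so $\beta$ is dual optimal.

By Eq. (9), every primal optimum vanishes outside the medoid columns. On good datasets it also satisfies $w_{im_l}=y_{m_l}\mathbf 1[k(i)=l]$. The row sums then force $y_{m_l}=1$. Errors occur only in bad datasets, so there are $O(E)=o(N/\sqrt Q)$ of them.

#### 3.3.4 Exactness on the sphere

For $A\subseteq\mathcal N_d$, let $\Pi_A$ project onto the span of the noise directions of the medoids of $\mathcal S_1\setminus A,\dots,\mathcal S_K\setminus A$. It is independent of $(u_i)_{i\in A}$. Comparison with a $\chi^2$ variable of bounded degree gives

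$$\Pr\Big(p\sum_{i\in A}\|\Pi_Au_i\|^2>2(1+\eta)\log N\Big)=O(N^{-1-\eta/2}).$$

W.h.p. this event occurs for none of the $O(N)$ choices of $A$.

Now take $A=\mathcal N_d\setminus\{m_1,\dots,m_K\}$. Deleting $A$ changes each remaining score by $O(1)$, so by Lemma 3(b) the medoids do not change. Their directions have Gram matrix $I+o(1)$. Therefore

$$\sum_{i\in A}\sum_lg_{im_l}^2\le2(1+\eta)^2.\tag{17}$$

Let $w$ be optimal, and let $w^*$ be the planted assignment to the medoids. Since $y_{m_l}=1$, $w$ solves every local problem. Each medoid is assigned entirely to itself, because $g_{jj}\ge\sqrt{\log N}$ while $\bar\theta$ and the off-diagonal costs are bounded.

Let $a_l$ be column $m_l$ of $w-w^*$, restricted to $\mathcal N_d$. These vectors are supported on $A$ and sum to zero. Hence $2\max_l\|a_l\|\le\sum_l\|a_l\|$, and so

$$2\sum_l\|a_l\|^2\le\Big(\sum_l\|a_l\|\Big)^2.$$

Integrate Eq. (10) over the level sets of each column, using convexity of the norm. The terms in $b$ cancel when we sum over $l$. Eq. (17) and Cauchy–Schwarz then give

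$$f_d(w)-f_d(w^*)\ge(1+2\eta-o(1))\sum_l\|a_l\|-\sqrt2(1+\eta)\Big(\sum_l\|a_l\|^2\Big)^{1/2}\ge(\eta-o(1))\sum_l\|a_l\|.$$

Thus $w=w^*$, which proves Theorem 2(a).

#### 3.3.5 Necessity

We prove a more general statement, which is also needed for Theorem 1.

**Lemma 5** *Fix $0<\eta<t\le1$. W.h.p. the following holds for all $\lambda,\theta\ge0$. If an optimum of Eq. (1) selects $e_1,\dots,e_K$ with at most $NQ^{-t^2/2}$ errors, then $\kappa_{e_l}=o(1)$ for all $l$. Moreover, some $b$ satisfies Eqs. (5)–(8) with margin $t-\eta$ and satisfies Eq. (4) up to an error of $\eta$.*

*Proof.* Let $\beta$ be dual optimal. All estimates below are uniform in $\lambda$ and $\theta$. Since there are $o(N)$ errors, $y_{e_l}=1$. By Eq. (9), $\Phi_{e_l}=D\bar\lambda$ and $f_d(w)=\psi_d(\beta)$ for every $d$.

**First part: the exemplars have small radii.** Moving the whole column $e_l$ to $m_l$ preserves both penalties. By Eq. (11) and Lemma 2, it changes the objective by

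$$(\kappa_{m_l}-\kappa_{e_l})\sum_iw_{ie_l}+o(N).$$

This change is nonnegative, and the column has mass $N_l+o(N)$. Hence $\kappa_{e_l}=o(1)$.

**Second part: near-ties leave little dual slack.** For $j\in\mathcal S_l$, put

$$\omega_{dj}=\phi_{dj}-v_{dj}(\mathcal S_{l,d})\ge0.$$

Call a dataset *correct* if it contains no error. By Eq. (9), $\omega_{de_l}=0$ on correct datasets. On every dataset,

$$|\omega_{dj}-\omega_{de_l}|\le2\sum_{i\in\mathcal N_d}|c_{ij}-c_{ie_l}|.$$

For $j\in J_l$, the last claim of Lemma 2 bounds the sum of these terms over incorrect datasets by $O(NQ^{-t^2/2})$. Dual feasibility gives

$$0\ge\Phi_j-\Phi_{e_l}=h_{e_l}-h_j+\sum_d(\omega_{dj}-\omega_{de_l}).$$

Since $h_{e_l}\ge h_{m_l}$, Lemma 3(a) yields, for any fixed small $\delta>0$,

$$\sum_{d\text{ correct}}\omega_{dj}=O(NQ^{-t^2/2+\delta}),\quad\forall j\in J_l.\tag{18}$$

**Third part: most datasets have margin $t-\eta$.** Use Lemma 4 with $t'=t-\eta/2$ and $t''=t-\eta/4$, and take $\delta<(t^2-t''^2)/2$.

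Suppose that on a correct, rich dataset, $\beta$ violates Eq. (10) with margin $t-\eta$ for some $l$ and $T$. Put $a=\mathbf 1_T-\mathbf 1_{\mathcal S_{l,d}}$. At least a fraction $Q^{-t''^2/2}$ of the points $j\in J_l$ then satisfy

$$\omega_{dj}\ge v_{dj}(T)-v_{dj}(\mathcal S_{l,d})\ge-(t-\eta)\|a\|+t'\|a\|-o(1)\ge\eta/4.$$

Averaging Eq. (18) over $J_l$ shows that the number of such datasets is $O(NQ^{(t''^2-t^2)/2+\delta})=o(N)$. Discard them, together with the datasets that are incorrect or not rich. There remain $D_\tau=(\pi_\tau+o(1))D$ datasets of type $\tau$.

**Fourth part: averaging.** Let $b_{\tau k}$ be the average of $\beta_i$ over the points with label $k$ in the remaining datasets of type $\tau$. The system in Eq. (10) is linear in $\beta$ and invariant under permutations within cells. So $b$ satisfies it with margin $t-\eta$.

By Lemma 1(b) and Lemma 2, the discarded datasets contribute $o(N)$ to $\Phi_{e_l}$, and all datasets together contribute $O(N)$. On the remaining datasets, $\phi_{de_l}=v_{de_l}(\mathcal S_{l,d})$. Therefore

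$$D\bar\lambda=\sum_{\tau\ni l}D_\tau(s_{\tau l}b_{\tau l}-\bar\theta)+o(N)=O(N).$$

Each bracket is nonnegative by Eq. (6), and hence bounded. We may thus replace $D_\tau/D$ by $\pi_\tau$, which gives Eq. (4) up to $o(1)$. □

At a fixed margin, Eqs. (4)–(8) and $\bar\lambda,\bar\theta\ge0$ form a fixed finite linear system. If it is infeasible, Farkas' lemma shows that every point violates some constraint by at least a fixed positive amount. If it is feasible, Hoffman's bound [11] shows that the distance from any point to the solution set is at most a constant times its largest violation. Lemma 5 with $t=1$ and small $\eta$ now proves Theorem 2(b). □

### 3.4 Proof of Theorem 1

When $\theta=0$, the datasets play no role, so we treat each point as its own dataset. Eq. (4) becomes $b_k=\bar\lambda/\alpha_k$, and the system reduces to

$$t\alpha_k\le\bar\lambda\le\alpha_k(\Delta_{kl}-t),\quad\forall k\ne l.\tag{19}$$

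Part (a) follows from Theorem 2(a), because each point has a unique nearest medoid almost surely.

For (b) and (c) we use the following claim. *Fix $0<t\le1$ with $\sqrt2\,t<\Delta_{\min}$. W.h.p., for every $\lambda$, each optimum of the integer program that selects exemplars $e_1,\dots,e_K$ has at most $NQ^{-t^2/2}$ errors.*

To prove it, compare such an optimum with the planted assignment to the medoids, which pays the same penalty. Eq. (11) and Lemmas 2 and 3(a) give

$$\sum_{i,l}w_{ie_l}(\Delta_{k(i)l}+\kappa_{e_l})=o(N).$$

So there are $o(N)$ errors, and $\kappa_{e_l}=o(1)$. Fix $x$ with $\sqrt2\,t<x<\Delta_{\min}$. Each point goes to its nearest exemplar. An error $i$ is therefore not an exemplar, and it satisfies $g_{ie_l}-g_{ie_{k(i)}}\ge x$ for some $l$.

For fixed $j\ne j'$, condition on the radii and on $u_j,u_{j'}$, subject to the bounds in $\mathcal E$. The events $g_{ij}-g_{ij'}\ge x$, for $i\notin\{j,j'\}$, are independent and have probability at most $Q^{-(1-o(1))x^2/4}$. By Chernoff's inequality and a union bound, w.h.p. at most $NQ^{-t^2/2}/K^2$ of them occur for every pair $j,j'$. This proves the claim.

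(b) Take $t=\min\{1,0.6\Delta_{\min}\}$. If $t=1$, Eq. (19) is infeasible because $\mathcal I$ is empty. Otherwise it is infeasible because it requires $\Delta_{\min}\ge2t$. An integral optimum of Eq. (1) also solves the integer program. The claim, Lemma 5 and Farkas' lemma therefore exclude one that selects an exemplar per cluster.

(c) The planted assignment has cost $N(K\bar\lambda+o(1))$. By Eq. (11) and Lemma 2, an integral solution with $n$ exemplars has cost at least

$$N\Big(n(\bar\lambda-o(1))+\sum_{k\text{ without an exemplar}}\alpha_k\min_{l\ne k}\Delta_{kl}-o(1)\Big).$$

For the stated range of $\bar\lambda$, an optimum thus has exactly one exemplar in each cluster. The claim bounds its errors, and we may take $t=1$ when $\Delta_{\min}>\sqrt2$. □

### 3.5 Proof of Theorem 3

At $\bar\theta=0$ and margin $1$, Eqs. (5), (7) and (8) give $1\le b_{\tau k}\le\Delta_{kl}-1$ for all $l\ne k$. Together with Eq. (4), this would make $\mathcal I$ nonempty. So $\mathcal P$ has no point with $\bar\theta=0$.

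For a type that meets two clusters, Eqs. (6) and (7) bound $\bar\theta$ from above. The projection of the polyhedron $\mathcal P$ onto the $\bar\theta$ axis is thus a compact subset of $(0,\infty)$, possibly empty. By Theorem 2(b), we need only consider $\bar\theta\in[\epsilon,1/\epsilon]$ for some fixed $\epsilon>0$.

We use the classical odd-cycle obstruction for facility location. Fix a type with at least three points, and define a cost matrix $C^*$ with one row per point and $K$ columns. Its first three rows are zero in columns $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$ respectively, and equal $1/\epsilon$ elsewhere. Any further rows copy the first.

Splitting each row equally between its two zeros has local cost $3\bar\theta/2$. An integral assignment either uses at least two columns, or uses one column and pays an entry $1/\epsilon$. In both cases it costs at least $2\bar\theta$. Hence, for all matrices in a fixed neighborhood of $C^*$ and all $\bar\theta\in[\epsilon,1/\epsilon]$, the local problem has no integral optimum.

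Fix $e_1,\dots,e_K$ and condition on their noise vectors, subject to the bounds in $\mathcal E$. For the other points $i$, the vectors $(g_{ie_l})_l$ are independent centered Gaussians with covariance $(I+o(1))/\log Q$. For a dataset of the chosen type that contains no exemplar, the matrix $(\Delta_{k(i)l}-g_{ie_l})$ therefore lies in any fixed neighborhood of $C^*$ with probability at least $Q^{-C}$, for some constant $C$.

Since $Q=\log N$, the probability that no dataset does so is at most $\exp(-\Omega(N/\log^CN))$. A union bound covers all of the at most $N^K$ choices of exemplars.

Now let an optimum recover the clusters. By Lemma 5, its exemplars have $\kappa_{e_l}=o(1)$. By Eq. (11), some local problem for these exemplars has no integral optimum. Since $y_{e_l}=1$, the global optimum solves every local problem, so it is not integral. □
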